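# Completion of Large Tensors without Low Rank or Incoherence via Reflective Convolution Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflective convolution nuclear norm minimization (RCNNM) completes a tensor by minimizing the nuclear norm of a matrix of $K$ shifted copies. Its recovery theory assumes that this lifted matrix has low rank and is incoherent. We prove error bounds that involve its singular values alone. Entries are observed independently with probability $p$, the kernel is fixed, and all side lengths tend to infinity. For every tensor with bounded mean fourth power, the expected mean absolute error of completion from uncorrupted samples is bounded, up to a constant factor and a vanishing term, by a polynomial envelope of the best rank-$pK$ approximation error of the normalized lifted matrix. In particular, rank-$r$ approximation errors $O(r^{-\alpha})$ give completion error $O((pK)^{-\alpha})$ for every $\alpha>0$, with no logarithmic factor. Suppose next that each observation is replaced by an arbitrary value with probability $\gamma<1/2$. One explicit regularization parameter then retains this rate for all such tensors when $\alpha<1/2$, but not when $\alpha>1/2$. For stationary Gaussian fields with a spectral density and sufficiently large kernels, the restriction on the order disappears. If the spectral tail is doubling, the mean absolute error of RCNNM is then within a constant factor of that of the best estimator that knows the spectrum and receives uncorrupted samples.

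**Keywords:** tensor completion; convolution nuclear norm; spectral tail; stationary random field; sparse corruption

## 1. Introduction

Missing entries of a multidimensional array can be inferred only when the data have structure, and low rank is among the most widely used structural models. Nuclear norm minimization recovers an incoherent low-rank matrix from few random entries [1, 2], and the optimal sampling order is now known [3]. Incoherent low-rank Hankel liftings admit similar guarantees, with polylogarithmic oversampling [4, 5]. Convolution nuclear norm minimization (CNNM) [6] and its inductive variant [7] allow arbitrary sampling patterns, provided that the missing fraction is small in terms of the convolution rank and coherence.

Formally, let $x$ be a tensor with $N$ entries, let $\Omega$ be the observed set, and let $\mathscr Ax\in\mathbb R^{N\times K}$ collect $K$ shifted copies of $x$. Convolutional completion solves

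$$
\min_z\ \|\mathscr Az\|_*\quad\text{s.t.}\quad z=x\ \text{ on }\Omega. \tag{1}
$$

Zhou, Zhang, Qin and Huang [8] generate the shifts by reflection and add an $\ell_1$ term for gross errors, which gives RCNNM. They prove exact recovery when the lifted rank is at most of order $pK/\log^2N$ and four instance-dependent geometric quantities are controlled.

The method is used outside the range of that theorem. Practical kernels are small, and for fixed $K$ the rank condition excludes every nonzero tensor once $N$ is large. Lifted images have decaying singular values rather than exactly low rank. Treating the remainder as noise is costly, because the stability constant supplied by the proof in [8] grows like $\sqrt N$. The experiments in [8] instead assess a lifting by the concentration of its singular-value energy. This raises the question whether such concentration, with no further structure, guarantees accurate completion.

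We show that it does for large tensors. A kernel window contains $pK$ observations on average. Under a regular-decay condition, (1) performs up to a constant as well as the best rank-$pK$ approximation of the fully observed lifted matrix. Matrix completion cannot avoid an incoherence assumption in this way. The difference here is that every interior entry of $x$ occurs in all $K$ columns, so only the average leverage of the right singular vectors matters.

Comparable bounds in other settings use more information or more samples. Krieg [9] obtains logarithm-free rates from random function values when the approximating subspaces are known. Avron et al. [10] reconstruct signals with a known spectral prior using logarithmic oversampling. Adcock and Gupta [11] adapt to unknown anisotropy at a polylogarithmic cost. Wojtaszczyk [12] bounds the error of $\ell_1$ minimization by an $\ell_2$ tail for dense Gaussian measurements. Rademacher bounds for the nuclear norm [13] need no incoherence, but give only square-root rates.

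Several ingredients have precedents. Our certificate combines golfing [2] with a multilevel schedule like that of [9]. The passage to a Frobenius tail uses the idea behind the quotient property [12], and the expansion of frequency clusters is related to [14]. Iterated truncation comes from Lyubarskii and Vershynin [15]. We analyze it through a Poincaré inequality for smoothed sparse noise, proved by a mixture argument in the spirit of [16]. The lower bound starts from the eigenvalue argument of Micchelli and Wahba [17].

Our contributions, all for a fixed kernel and side lengths tending to infinity, are the following.

- For every tensor with bounded mean fourth power, we bound the mean absolute error of (1) by an envelope, of any fixed order, of the singular-value tail. For bounded tensors, a median of three runs satisfies the corresponding mean-square bound.
- Under randomly located corruption of density $\gamma<1/2$, we prove such bounds for one explicit parameter. They hold for all these tensors at orders below $1/2$, and for stationary Gaussian fields with large kernels at all orders.
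- We prove a lower bound for all estimators. It shows that RCNNM with a large kernel is optimal up to a constant factor on every Gaussian field with a doubling spectral tail.

Section 2 fixes notation and recalls standard tools. Section 3 describes the model, Section 4 states the guarantees, and Section 5 concludes. The proofs are in the appendices.

## 2. Notation and Preliminaries

### 2.1. Notation

Tensors are real arrays indexed by $\mathbb I=\prod_{a=1}^d\{1,\dots,m_a\}$, and $N=|\mathbb I|$. Products and absolute values of tensors are entrywise. We use the averaged quantities

$$
(x,z)=\frac1N\sum_u x_uz_u,\qquad |x|_q=\Big(\frac1N\sum_u|x_u|^q\Big)^{1/q},\qquad |x|_\infty=\max_u|x_u|.
$$

Thus $|\hat x-x|_1$ is the mean absolute error. The symbol $\|\cdot\|$ denotes the ordinary Euclidean or spectral norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

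The kernel offsets form $\mathbb K=\prod_a\{0,\dots,k_a-1\}$, with $K=|\mathbb K|$. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its uniform probability measure, and

$$
\mathbf e(\omega)=K^{-1/2}(e^{\mathrm i\omega\cdot t})_{t\in\mathbb K}.
$$

For a function $g$ on $\mathbb T^d$, the operator $g(D)$ multiplies the discrete Fourier transform on $\mathbb I$ by $g$.

The symbols $O(1)$, $o(1)$ and $o_P(1)$ refer to $\min_a m_a\to\infty$ with the kernel and all other parameters fixed. They may depend on these parameters, but are uniform over tensors satisfying the stated norm bounds. In contrast, $c,C>0$ depend only on $d$ and on an exponent $M$ introduced below.

### 2.2. Preliminaries

**Contraction.** Let $\chi$ have independent bounded entries and let $\epsilon$ be an independent tensor of Rademacher signs. For a bounded set $H$ and a bounded function $G$ on it,

$$
\mathbb E\sup_{h\in H}\big[(\mathbb E\chi-\chi,|h|)-G(h)\big]\le
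\mathbb E\sup_{h\in H}\big[2(\epsilon\chi,h)-G(h)\big]. \tag{2}
$$

This is the contraction principle [18] with an offset. Symmetrization gives the right side with $|h|$ in place of $h$. The absolute values are then removed one coordinate at a time, since for any bounded $F$ and real $t$,

$$
\sup_{h,h'}\big[F(h)+F(h')+t(|h_u|-|h'_u|)\big]\le\sup_{h,h'}\big[F(h)+F(h')+t(h_u-h'_u)\big].
$$

**Poincaré inequalities.** A random vector $v$ is *$\nu$-Poincaré* if

$$
\operatorname{Var}F(v)\le\nu^2\,\mathbb E|\nabla F|(v)^2
$$

for all locally Lipschitz $F$ of polynomial growth. Here $|\nabla F|(v)=\limsup_{v'\to v}|F(v')-F(v)|/\|v'-v\|$. A standard Gaussian vector is $1$-Poincaré [19]. An $L$-Lipschitz image of a $\nu$-Poincaré vector is $L\nu$-Poincaré.

**Szegő's theorem.** For real even $g\in L^1(\mathbb T^d)$ and a box $B\subset\mathbb Z^d$, let

$$
T_B(g)=\Big(\int g(\omega)e^{\mathrm i\omega\cdot(t-t')}\,d\omega\Big)_{t,t'\in B}.
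$$

As all sides of $B$ tend to infinity, the empirical eigenvalue distribution of $T_B(g)$ converges weakly to the distribution of $g$ [20].

## 3. Reflective Convolution Nuclear Norm Minimization

### 3.1. Reflective and Circular Liftings

Following [8], let $\phi$ act in mode $a$ by $j\mapsto\min\{j,2m_a-j\}$. The normalized reflective and circular liftings are

$$
(\mathscr Ax)_{u,t}=\frac{x_{\phi(u+t)}}{\sqrt{NK}},\qquad
(\mathscr Cx)_{u,t}=\frac{x_{u+t}}{\sqrt{NK}},\qquad u\in\mathbb I,\ t\in\mathbb K,
$$

with periodic indices in the second formula. Adjoints refer to $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$.

We have $\mathscr C^*\mathscr C=I$. The weighted Gram identity of [8] reads $\mathscr A^*\mathscr Ax=(\mathcal D/K)x$, where $\mathcal D_u$ counts the occurrences of $x_u$ in the lifting. These counts satisfy $1\le\mathcal D_u\le2^dK$, and $\mathcal D_u=K$ away from the boundary. Hence

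$$
K^{-1/2}|x|_2\le\|\mathscr Ax\|_F\le2^{d/2}|x|_2. \tag{3}
$$

Let $J$ project onto the $o(N)$ rows whose windows leave $\mathbb I$. These rows involve only $o(N)$ tensor entries, so Cauchy–Schwarz gives

$$
\mathscr A-\mathscr C=J(\mathscr A-\mathscr C),\qquad
\|(\mathscr A-\mathscr C)x\|_F=o(1)|x|_4. \tag{4}
$$

### 3.2. RCNNM Model

Each index belongs to $\Omega$ independently with probability $p\in(0,1]$. Each observed index belongs to the corrupted set $\Gamma$ independently with probability $\gamma\in[0,1/2)$. Both sets are independent of $x$.

The data $y$ agree with $x$ on $\Lambda=\Omega\setminus\Gamma$. Their values on $\Gamma$ are arbitrary and may depend on $x$, $\Omega$ and $\Gamma$. Put $\delta=1-2\gamma$.

RCNNM minimizes $\sqrt{NK}\|\mathscr Az\|_*+\lambda\sum_{u\in\Omega}|y_u-z_u|$. We always take

$$
\lambda=\frac{K}{60\sqrt{pN}},
$$

which requires no knowledge of $x$ or $\gamma$. The program is then equivalent to

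$$
\min_z\ \|\mathscr Az\|_*+\frac1{60}\sqrt{\frac Kp}\;|1_\Omega(y-z)|_1. \tag{5}
$$

## 4. Recovery Guarantees

We first define the spectral quantities in the bounds. We then treat completion, robust completion and optimality.

### 4.1. Spectral Tails

Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $\mathscr Ax$. For real $r>0$, the best rank-$r$ approximation error is

$$
\tau_x(r)=\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}.
$$

For a stationary field with spectral density $f\in L^1(\mathbb T^d)$, its counterpart is

$$
\tau_f(t)=\inf_{|S|\le t}\Big(\int_{\mathbb T^d\setminus S}f\Big)^{1/2}.
$$

The *envelope of order $M>0$* of either tail is

$$
\tau^{[M]}(s)=\sup_{0<t\le1}t^M\tau(ts).
$$

Directly from the definition,

$$
\tau(ts)\le\tau^{[M]}(ts)\le t^{-M}\tau^{[M]}(s),\qquad 0<t\le1. \tag{6}
$$

If $\tau(r)\le Br^{-\alpha}$ for all $r>0$, then $\tau^{[\alpha]}(s)\le Bs^{-\alpha}$. We call $\tau$ *$M$-doubling up to $s$* if $\tau(t/2)\le2^M\tau(t)$ for $0<t\le s$. In that case $\tau^{[M]}(s)\le2^M\tau(s)$.

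### 4.2. Completion of Arbitrary Tensors

**Theorem 4.1 (Completion).** Let $M>0$ and $\gamma=0$. For every tensor with $|x|_4\le1$, any measurably chosen minimizer $\hat x$ of (1) satisfies

$$
\mathbb E|\hat x-x|_1\le C\,\tau_x^{[M]}(pK)+o(1).
$$

The constant is independent of $x$, $p$ and the kernel, and nothing is assumed about the singular vectors. The program does not involve $M$, so it adapts to every polynomial decay rate.

A small modification controls the mean squared error, and hence PSNR. Since $1-(1-p/3)^3\le p$, auxiliary randomization extracts from $\Omega$ three independent Bernoulli$(p/3)$ sets.

**Corollary 4.2 (Mean squared error).** Let $M>0$, $\gamma=0$ and $0\le x\le1$. Solve (1) on each of the three sets with the same selection rule, clip the results to $[0,1]$, and let $x^{\rm med}$ be their entrywise median. Then

$$
\mathbb E|x^{\rm med}-x|_2^2\le C\,\tau_x^{[M]}(pK)^2+o(1).
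$$

Both statements are proved in Appendix B.

### 4.3. Robust Completion

In this subsection $\hat x$ is any minimizer of (5). The bounds hold simultaneously for all corruption values and all minimizers.

**Theorem 4.3 (Arbitrary tensors).** Let $0<M<1/2$. For every tensor with $|x|_4\le1$,

$$
|\hat x-x|_1\le\frac C\delta\,\tau_x^{[M]}(\delta^2pK)+o_P(1).
$$

For $M>1/2$ this statement is false, even when $\gamma=0$.

The obstruction is a feature occupying a small part of the domain, which (5) treats as corruption. Gaussian fields do not suffer from this limitation.

**Theorem 4.4 (Gaussian fields).** Let $x$ be the restriction to $\mathbb I$ of a centered stationary Gaussian field on $\mathbb Z^d$ with spectral density $f$. Let $M,\varepsilon>0$. There is $k_0=k_0(f,p,\gamma,M,\varepsilon)$ such that, for every fixed kernel with $\min_a k_a\ge k_0$,

$$
|\hat x-x|_1\le\frac C\delta\,\tau_f^{[M]}(\delta^2p)+\varepsilon
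$$

with probability tending to one.

No smoothness or shape condition is imposed on $f$. Both theorems are proved in Appendix C.

### 4.4. Optimality

**Theorem 4.5 (Lower bound).** Let $x$ be as in Theorem 4.4. Every estimator $x'$ based on $f$, $\Omega$ and the uncorrupted values of $x$ on $\Omega$ satisfies

$$
|x'-x|_1\ge\sqrt{2/\pi}\;\tau_f(2p)-o_P(1),\qquad
\mathbb E|x'-x|_2^2\ge\tau_f(p)^2.
$$

The proof is in Appendix D.

**Corollary 4.6 (Optimality without knowing the spectrum).** Suppose that $f\ne0$ and that $\tau_f$ is $M$-doubling up to $2p$. For every fixed kernel with sufficiently long sides, the minimizers of (5) satisfy

$$
|\hat x-x|_1\le C\delta^{-2M-1}\tau_f(2p)
$$

with probability tending to one. This matches Theorem 4.5 up to a factor depending only on $d$, $M$ and $\gamma$.

Indeed, doubling forces $\tau_f(2p)>0$. Apply Theorem 4.4 with $\varepsilon=\tau_f(2p)$, and then use (6).

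For $p\le1/4$, the corollary covers every power-law density $f(\omega)\asymp(\omega_0+\|\omega\|)^{-\beta}$ on $[-\pi,\pi]^d$, where $\beta>0$, with constants independent of $\omega_0\in(0,1]$. Since $\tau_f$ depends only on the distribution of $f$, it also covers all even rearrangements of these densities, including anisotropic and multiband ones.

## 5. Conclusion

For large tensors under random sampling, the singular values of the lifting suffice to bound the error of convolutional completion. With one explicit parameter and a large kernel, the robust program is optimal up to a constant on Gaussian fields with doubling spectral tails.

The results have several limits. They require every mode to be long, and the vanishing terms are not quantified. The proofs apply equally to the circular lifting, so the bounds do not distinguish the two boundary rules. For lifted rank $r\le pK$, Theorem 4.1 gives error $C(r/pK)^M+o(1)$ for every $M$, which is not exact recovery. It remains open whether the envelope can be replaced by $\tau_x(cpK)$, and whether a single run satisfies the mean-square bound.

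## Appendix A. Weighted Geometry of the Lifting

### A.1. A Weighted Nuclear-Norm Margin

Fix $M,r>0$ and put $\kappa=4^{-M-1}$, so that

$$
\sum_{\ell\ge0}2^{\ell M+1}\kappa^\ell\le3. \tag{A.1}
$$

A symmetric $K\times K$ matrix $0\preceq\Theta\preceq I$ is *$r$-admissible* if, for every integer $\ell\ge0$, at most $2^{-\ell}r$ of its eigenvalues are smaller than $2^{-\ell M-1}$. Let $P_\ell$ be the spectral projection for these eigenvalues, and define

$$
\Psi_\ell v=\mathscr C^*\big((\mathscr Cv)P_\ell\big).
$$

This is the Fourier multiplier with symbol $\|P_\ell\mathbf e(\omega)\|^2\in[0,1]$. The mean of the symbol over the frequency grid is $\operatorname{rank}(P_\ell)/K$. Thus $\Psi_\ell$ is a symmetric contraction whose rows have squared Euclidean norm at most $2^{-\ell}r/K$. It is a convolution with $O(1)$ bounded coefficients. Let $L$ be the least nonnegative integer with $2^L>r$. Then $\Psi_L=0$.

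Let $\mathbb U\subset\mathbb R^N$ be a deterministic subspace of dimension at most $2K$, and let $\Pi$ project onto $\mathbb U^\perp$. Define the seminorm

$$
\mathcal N(h)=\|\Pi(\mathscr Ah)\Theta\|_*.
$$

All estimates below are uniform in $\mathbb U$ and in the admissible matrix $\Theta$.

**Lemma A.1 (Margin).** Suppose that $Y^{\mathsf T}Y+\Theta^2\preceq I$ and that $\mathbb U$ contains the columns of $Y$ and of $\mathscr Az$. Then, for every $h$,

$$
\|\mathscr A(z+h)\|_*\ge\langle Y,\mathscr Az\rangle+(\mathscr A^*Y,h)+\mathcal N(h).
$$

*Proof.* For $\|W\|\le1$, put $Z=Y+\Pi W\Theta$. Since $\Pi Y=0$, we have $Z^{\mathsf T}Z\preceq Y^{\mathsf T}Y+\Theta^2\preceq I$. Pair $Z$ with $\mathscr A(z+h)$, use $\Pi\mathscr Az=0$, and maximize over $W$. ∎

### A.2. White Tensors

We write $\Delta$ for a nonnegative random variable with $\mathbb E\Delta=o(1)$. It may change from line to line but never depends on $h$. A random tensor $n$ is *$\beta$-white* if

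$$
\|\mathscr Cn\|\le\frac\beta{\sqrt K}+\Delta,\qquad
\|J\mathscr Cn\|_F+\|(I-\Pi)\mathscr Cn\|_F\le\Delta.
$$

**Lemma A.2 (Sources of white tensors).**

(a) Let $z$ be deterministic with $|z|_4=O(1)$. Let $\xi$ have i.i.d. centered entries, bounded by $O(1)$, with variance at most $\nu^2$. Then $\xi z$ is $\nu|z|_2$-white.

(b) A centered $O(1)$-Poincaré tensor with covariance at most $\beta^2I$, where $\beta=O(1)$, is $\beta$-white.

*Proof.* Call the tensor $n$, and put $\beta=\nu|z|_2$ in case (a). The matrix $G=(\mathscr Cn)^{\mathsf T}\mathscr Cn$ has entries

$$
G_{tt'}=\frac1{NK}\sum_u n_{u+t}n_{u+t'}.
$$

In both cases $\mathbb EG\preceq\beta^2I/K$.

Each entry has variance $O(1/N)$. In case (a), each summand is independent of all but $O(1)$ others, and $\sum_u\mathbb En_u^4=O(N)$. In case (b), the gradient of the entry has norm at most $2\|n\|/(NK)$. Since $K$ is fixed, $\mathbb E\|G-\mathbb EG\|=o(1)$, which gives the spectral-norm bound.

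Finally, let $R$ be an orthogonal projection of rank $o(N)$. In case (a),

$$
\mathbb E\|R\mathscr Cn\|_F^2\le\frac{\nu^2}{NK}\sum_{u,t}R_{uu}z_{u+t}^2
\le\nu^2|z|_4^2\sqrt{\operatorname{rank}(R)/N}.
$$

In case (b), the same expectation is at most $\beta^2\operatorname{rank}(R)/N$. Take $R=J$ and $R=I-\Pi$. ∎

**Lemma A.3 (Filtered white tensors).** If $n$ is $\beta$-white and $0\le\ell\le L$, then for all $h$,

$$
|((I-\Psi_\ell)n,h)|\le2^{\ell M+1}\frac\beta{\sqrt K}\,\mathcal N(h)+\Delta|h|_2.
$$

*Proof.* Put $Z=(\mathscr Cn)(I-P_\ell)$. The inner product equals

$$
\langle Z,\mathscr Ch\rangle
=\langle JZ,(\mathscr C-\mathscr A)h\rangle
+\langle(I-\Pi)Z,\mathscr Ah\rangle
+\langle\mathscr Cn,\Pi(\mathscr Ah)(I-P_\ell)\rangle.
$$

The first two terms are bounded in absolute value by $\Delta|h|_2$. By the definition of $P_\ell$, the third is bounded by $2^{\ell M+1}\|\mathscr Cn\|\mathcal N(h)$. It remains to use $\mathcal N(h)=O(1)|h|_2$. ∎

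## Appendix B. Proof of the Completion Theorem

### B.1. Multilevel Golfing

**Proposition B.1.** Let $\Theta$ be $r$-admissible with $r\le\kappa^2pK/4$. Let $w\ge0$ be deterministic with $|w|_4=O(1)$. For all $h$ vanishing on $\Omega$,

$$
(w,|h|)\le\frac{9|w|_2}{\sqrt{pK}}\,\mathcal N(h)+\Delta|h|_2.
$$

*Proof.* Put $p_\ell=2^{-\ell-1}p$. Since $\sum_\ell p_\ell\le p$, we can couple $\Omega$ with independent Bernoulli$(p_\ell)$ sets $\Omega_0,\dots,\Omega_L$ contained in it. Let $H$ consist of the tensors with $|h|_2\le1$ that vanish on $\Omega_1\cup\dots\cup\Omega_L$.

If $h$ vanishes on $\Omega$, then $(w,|h|)=(w-w1_{\Omega_0}/p_0,|h|)$. Apply (2) conditionally on $\Omega_1,\dots,\Omega_L$. By homogeneity, it suffices to prove

$$
\mathbb E\sup_{h\in H}\Big[(n_0,h)-\frac{9|w|_2}{\sqrt{pK}}\mathcal N(h)\Big]=o(1),
\qquad n_0=\frac{2\epsilon w1_{\Omega_0}}{p_0}.
$$

Lemma A.2(a) shows that $n_0$ is $\beta$-white with $\beta=3|w|_2/\sqrt p$. For $\ell<L$, define

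$$
n_{\ell+1}=\big(1-1_{\Omega_{\ell+1}}/p_{\ell+1}\big)\Psi_\ell n_\ell.
$$

Deterministically, $|\Psi_\ell n_\ell|_4=O(1)$ and

$$
|\Psi_\ell n_\ell|_2\le\|(\mathscr Cn_\ell)P_\ell\|_F\le\sqrt{2^{-\ell}r}\,\|\mathscr Cn_\ell\|.
$$

Also $2^{-\ell}r/(p_{\ell+1}K)=4r/(pK)\le\kappa^2$. Applying Lemma A.2(a) conditionally on $n_\ell$ therefore shows, by induction, that $n_\ell$ is $\kappa^\ell\beta$-white.

For $h\in H$ we have $(n_{\ell+1},h)=(\Psi_\ell n_\ell,h)$. Since $\Psi_L=0$,

$$
(n_0,h)=\sum_{\ell=0}^L((I-\Psi_\ell)n_\ell,h).
$$

Lemma A.3 and (A.1) bound this by $3\beta K^{-1/2}\mathcal N(h)+\Delta$. ∎

### B.2. Approximation within the Range of the Lifting

A truncated SVD of $\mathscr Ax$ need not be the lifting of any tensor. The next lemma provides a substitute.

**Lemma B.2.** For $|x|_4\le1$ and $r>0$, there is a tensor $z$ with $|z|_4=O(1)$ such that

$$
|x-z|_2\le2\tau_x(r)+o(1),\qquad
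\|\mathscr Az\|_*\le\sum_{j\le r}\sigma_j+C\sqrt r\,\tau_x^{[M]}(r)+o(1).
$$

*Proof.* By (4), we may replace $\mathscr A$ by $\mathscr C$ throughout, including in the definitions of $\sigma_j$ and $\tau_x$.

For $s>0$, let $Q_s$ project onto the first $\min\{\lfloor s\rfloor,K\}$ right singular vectors of $\mathscr Cx$. Put $\psi_s=\|Q_s\mathbf e\|^2$. Writing $x_u=\sum_\omega\tilde x(\omega)e^{\mathrm i\omega\cdot u}$, we have

$$
\sum_\omega(1-\psi_s(\omega))|\tilde x(\omega)|^2=\|(\mathscr Cx)(I-Q_s)\|_F^2=\tau_x(s)^2. \tag{B.1}
$$

Fix a smooth $\varphi:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$ and equals one on $[3/4,1]$. Set $z=\varphi(\psi_r)(D)x$, which is real because $\psi_r$ is even.

The derivatives of $\varphi(\psi_r)$ are bounded in terms of the kernel. Its Fourier coefficients therefore have $\ell_1$ norm $O(1)$, so $|z|_4=O(1)$. Equation (B.1) gives $|x-z|_2\le2\tau_x(r)$. The multiplier acts on $\mathscr Cx$ from the left as a contraction, so

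$$
\sigma_j(\mathscr Cz)\le\sigma_j\quad\text{for all }j. \tag{B.2}
$$

*Counting frequency cells.* Partition $\mathbb T^d$ into $K$ boxes with side lengths $2\pi/k_a$, centered at the points $\omega_c$ of the kernel's Fourier grid. The vectors $\mathbf e(\omega_c)$ form an orthonormal basis. On the cell of $\omega_c$,

$$
\mathbf e(\omega)=\sum_{\mathbf n\in\mathbb N_0^d}\frac{(\mathrm i\xi)^{\mathbf n}}{\mathbf n!}B_{\mathbf n}\mathbf e(\omega_c), \tag{B.3}
$$

where $\xi_a=k_a(\omega-\omega_c)_a\in[-\pi,\pi]$ and $B_{\mathbf n}=\operatorname{diag}\big(\prod_a(t_a/k_a)^{n_a}\big)$ is a contraction. Minkowski's inequality gives

$$
\Big(\sum_c\sup_{\text{cell }c}\psi_s\Big)^{1/2}
\le\sum_{\mathbf n}\frac{\pi^{|\mathbf n|}}{\mathbf n!}\|Q_sB_{\mathbf n}\|_F\le e^{\pi d}\sqrt s.
$$

Let $R_\ell$ be the union of the cells on which $\sup\psi_{2^{-\ell}r}>1/2$. It contains at most $q_\ell=2e^{2\pi d}2^{-\ell}r$ cells. These sets decrease, are eventually empty, and $R_0$ contains all frequencies of $z$.

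Write $z=\sum_\ell z_\ell$, where the possibly complex tensor $z_\ell$ has its frequencies in $R_\ell\setminus R_{\ell+1}$. By (B.1) and (6),

$$
|z_\ell|_2\le\sqrt2\,\tau_x(2^{-\ell-1}r)\le\sqrt2\,2^{(\ell+1)M}\tau_x^{[M]}(r).
$$

*Truncating the expansion.* Substitution of (B.3) gives $\mathscr Cz_\ell=\sum_{\mathbf n}X_{\ell,\mathbf n}/\mathbf n!$, where $X_{\ell,\mathbf n}$ is a sum of one rank-one matrix per cell. Parseval's identity and Cauchy–Schwarz yield

$$
\operatorname{rank}X_{\ell,\mathbf n}\le q_\ell,\qquad
\|X_{\ell,\mathbf n}\|_*\le\pi^{|\mathbf n|}\sqrt{q_\ell}\,|z_\ell|_2.
$$

The terms with $|\mathbf n|<\ell$ have total rank at most $\sum_\ell\ell^dq_\ell=C_dr$. Since $\sum_{|\mathbf n|\ge\ell}\pi^{|\mathbf n|}/\mathbf n!\le e^{\pi d}(\pi d)^\ell/\ell!$, the remaining terms have total nuclear norm at most

$$
C\sqrt r\,\tau_x^{[M]}(r)\sum_{\ell\ge0}\frac{(2^M\pi d)^\ell}{\ell!}\le C\sqrt r\,\tau_x^{[M]}(r).
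$$

This bounds $\sum_{j>C_dr}\sigma_j(\mathscr Cz)$. By (B.2), the other singular values sum to at most $\sum_{j\le r}\sigma_j+\sqrt{C_dr}\,\tau_x(r)$. ∎

### B.3. Completion of the Proof

*Proof of Theorem 4.1.* Put $s=pK$ and $r=cs$, where $c\le\kappa^2/4$ and $9\cdot2^{d/2}\sqrt c\le1/2$. Take an SVD $\mathscr Ax=U\operatorname{diag}(\sigma_j)V^{\mathsf T}$ with $U\in\mathbb R^{N\times K}$, and let $\mathbb U$ be the range of $U$. For fixed $\eta>0$, define

$$
\theta_j=\min\{1,j/r\}^M,\qquad
\Theta=V\operatorname{diag}(\theta_j)V^{\mathsf T},\qquad
Y=U\operatorname{diag}\big((1-\theta_j)1_{\{\sigma_j\ge\eta\}}\big)V^{\mathsf T}.
$$

Then $\Theta$ is $r$-admissible and $Y^{\mathsf T}Y+\Theta^2\preceq I$.

Put $b=\mathscr A^*Y$. Since $\|Y\|_F^2\le r$, (3) gives $|b|_2\le2^{d/2}\sqrt r$. Moreover, $Y=(\mathscr Ax)\Phi$ for a matrix with $\|\Phi\|\le1/\eta$. Thus $b$ is the image of $x$ under a matrix whose absolute row and column sums are $O(1)$, and $|b|_4=O(1)$.

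The error $h=\hat x-x$ vanishes on $\Omega$. Since $\|\mathscr A\hat x\|_*\le\|\mathscr Ax\|_*$, (3) gives $|h|_2=O(1)$. Lemma A.1 and Proposition B.1 with $w=|b|$ imply

$$
\|\mathscr A\hat x\|_*\ge\sum_{j\le r}(1-\theta_j)\sigma_j-K\eta+\tfrac12\mathcal N(h)-\Delta. \tag{B.4}
$$

For the opposite bound, take $z$ from Lemma B.2. The tensor $z+1_\Omega(x-z)$ is feasible, and

$$
\mathbb E\|\mathscr A(1_\Omega(x-z))\|_*\le2^{d/2}\sqrt{pK}\,|x-z|_2.
$$

Consequently,

$$
\mathbb E\|\mathscr A\hat x\|_*\le\sum_{j\le r}\sigma_j+C\sqrt s\,\tau_x^{[M]}(r)+o(1). \tag{B.5}
$$

Cauchy–Schwarz on the blocks $2^{-\ell-1}r<j\le2^{-\ell}r$ gives

$$
\sum_{j\le r}\theta_j\sigma_j\le\sum_{\ell\ge0}2^{-\ell M}\sqrt{2^{-\ell}r}\;\tau_x(2^{-\ell-1}r)\le C\sqrt r\,\tau_x^{[M]}(r).
$$

Together with (B.4), (B.5) and (6), this shows that

$$
\mathbb E\mathcal N(h)\le C\sqrt s\,\tau_x^{[M]}(s)+2K\eta+o(1).
$$

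Apply Proposition B.1 again, and let $\eta\to0$ after the side lengths tend to infinity. Uniformly over deterministic $w\ge0$ with $|w|_4\le1$,

$$
\mathbb E(w,|h|)\le C|w|_2\,\tau_x^{[M]}(pK)+o(1). \tag{B.6}
$$

The choice $w=1$ proves the theorem. ∎

*Proof of Corollary 4.2.* Let $h^{(1)},h^{(2)},h^{(3)}$ be the errors of the clipped estimates. They are i.i.d. Put $w_u=\mathbb E|h^{(1)}_u|\in[0,1]$.

Clipping does not increase any entrywise error. Hence (B.6) at rate $p/3$, together with (6), gives

$$
|w|_2^2\le C|w|_2\,\tau_x^{[M]}(pK)+o(1).
$$

At least two of three real numbers are as large in absolute value as their median. Therefore

$$
\mathbb E|x^{\rm med}-x|_2^2\le\sum_{i<j}\mathbb E(|h^{(i)}|,|h^{(j)}|)=3|w|_2^2\le C\tau_x^{[M]}(pK)^2+o(1).\qquad∎
$$

## Appendix C. Proofs of the Robust Recovery Theorems

The $\ell_1$ term in (5) can absorb only a bounded certificate. We therefore replace golfing by repeated truncation.

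### C.1. Iterated Truncation

**Lemma C.1.** Let $v$ be $\nu$-Poincaré and have the same law as $-v$. Let $\Psi_0,\dots,\Psi_L$ be any linear contractions such that $\Psi_L=0$ and the rows of $\Psi_\ell$ have squared norm at most $2^{-\ell}\rho$. Then

$$
v=b+\sum_{\ell=0}^L(I-\Psi_\ell)v_\ell,\qquad |b|_\infty\le4\nu\kappa^{-1}\sqrt\rho.
$$

Here $v_0=v$, each $v_\ell$ is an odd $1$-Lipschitz function of $v$, and $\operatorname{Cov}(v_\ell)\preceq\nu^2\kappa^{2\ell}I$.

*Proof.* Let $\mathscr S_t$ be entrywise soft thresholding at level $t$. For $\ell<L$, define

$$
t_\ell=\nu\kappa^{-1}\sqrt{2^{-\ell}\rho},\qquad
v_{\ell+1}=\mathscr S_{t_\ell}(\Psi_\ell v_\ell),\qquad
b=\sum_{\ell<L}(\Psi_\ell v_\ell-v_{\ell+1}).
$$

The decomposition telescopes, and $|b|_\infty\le\sum_\ell t_\ell\le4\nu\kappa^{-1}\sqrt\rho$. Each $v_\ell$ is an odd $1$-Lipschitz function of $v$, and is therefore centered.

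The covariance bound for $\ell=0$ is the Poincaré inequality for linear functions. If it holds at level $\ell$, Chebyshev's inequality gives

$$
\mathbb P\big(|(\Psi_\ell v_\ell)_u|\ge t_\ell\big)\le\kappa^{2\ell+2}\quad\text{for every }u.
$$

The vector $\Psi_\ell v_\ell$ is $\nu$-Poincaré. For $w\in\mathbb R^N$, the function $F(z)=\sum_uw_u\mathscr S_{t_\ell}(z_u)$ satisfies

$$
|\nabla F|(z)^2\le\sum_uw_u^21_{\{|z_u|\ge t_\ell\}}.
$$

Hence $\operatorname{Var}(w^{\mathsf T}v_{\ell+1})\le\nu^2\kappa^{2\ell+2}\|w\|^2$, which completes the induction. ∎

Sampling noise is discrete and satisfies no such Poincaré inequality. Filtering it and adding Gaussian noise of comparable variance produces one.

**Lemma C.2.** Let $\xi$ have i.i.d. entries in $\{0,\pm1\}$, with $\mathbb P(\xi_u=1)=\mathbb P(\xi_u=-1)=p/4$. Let $\zeta$ be an independent standard Gaussian vector. If $\Psi$ is a contraction whose columns $\psi_u$ satisfy $\|\psi_u\|^2\le p$, then $\Psi\xi+\sqrt p\,\zeta$ is $\sqrt{3p}$-Poincaré.

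*Proof.* Given $F$, let $\Phi(\xi)$ and $V(\xi)$ be the mean and variance of $F(\Psi\xi+\sqrt p\,\zeta)$ over $\zeta$. Let $\mathbf 1_u$ be a coordinate vector. The Gaussian translation formula gives

$$
\Phi(\xi\pm\mathbf 1_u)-\Phi(\xi)=\operatorname{Cov}_\zeta\big(F(\Psi\xi+\sqrt p\,\zeta),Z_u^\pm\big),\qquad
Z_u^\pm=\exp\Big(\pm\frac{\psi_u^{\mathsf T}\zeta}{\sqrt p}-\frac{\|\psi_u\|^2}{2p}\Big).
$$

Put $G=\Psi^{\mathsf T}\Psi/p$. Then $0\preceq G\preceq I/p$ and $G_{uu}\le1$. By the Schur product theorem, every entrywise power $G^{\circ j}$ with $j\ge1$ is at most $I/p$.

For either sign, the covariance matrix of $(Z_u^\pm)_u$ is $\sum_{j\ge1}G^{\circ j}/j!\preceq(e-1)I/p$. Therefore

$$
\sum_u\big(\Phi(\xi\pm\mathbf 1_u)-\Phi(\xi)\big)^2\le\frac{e-1}p\,V(\xi).
$$

By the Efron–Stein inequality [19], $\operatorname{Var}\Phi$ is at most the sum of the expected variances in the individual coordinates. Bound each of these by the mean squared change when $\xi_u$ is set to zero. Since $\mathbb P(\xi_u=0)\ge1/2$, we obtain

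$$
\operatorname{Var}\Phi\le\frac p2\sum_\pm\mathbb E\sum_u\big(\Phi(\xi\pm\mathbf 1_u)-\Phi(\xi)\big)^2\le(e-1)\mathbb EV.
$$

The total variance is thus at most $e\,\mathbb EV$. The Gaussian Poincaré inequality gives $\mathbb EV\le p\,\mathbb E|\nabla F|^2$. ∎

### C.2. A Robust Sampling Inequality

Put $\chi=1_\Lambda-1_\Gamma$ and $s=\delta^2pK$. Then $\mathbb E\chi_u=p\delta$.

**Proposition C.3.** Let $\Theta$ be $r$-admissible with $r\le\kappa^2s/3072$. For all $h$,

$$
(\chi,|h|)\ge\frac{p\delta}2|h|_1-30\sqrt{p/K}\;\mathcal N(h)-\Delta|h|_2.
$$

*Proof.* Let $G(h)=\frac{p\delta}2|h|_1+30\sqrt{p/K}\,\mathcal N(h)$. Obtain $\xi$ from $\epsilon\chi$ by keeping each entry independently with probability $1/2$. It has the law in Lemma C.2, and $2\epsilon\chi$ is the conditional mean of $4(\xi+\sqrt p\,\zeta)$ given $\epsilon\chi$. By (2) and Jensen's inequality, it suffices to prove

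$$
\mathbb E\sup_{|h|_2\le1}\big[4(\xi+\sqrt p\,\zeta,h)-G(h)\big]=o(1).
$$

Use the filters $\Psi_\ell$ of Appendix A. Since $r/K\le p$, Lemma C.2 shows that $v=\Psi_0\xi+\sqrt p\,\zeta$ is $\sqrt{3p}$-Poincaré. Lemma C.1 with $\rho=r/K$ gives

$$
\xi+\sqrt p\,\zeta=b+(I-\Psi_0)\xi+\sum_{\ell=0}^L(I-\Psi_\ell)v_\ell,\qquad |b|_\infty\le\frac{p\delta}8.
$$

By Lemma A.2, $\xi$ is $\sqrt{p/2}$-white and $v_\ell$ is $\sqrt{3p}\,\kappa^\ell$-white. Lemma A.3 and (A.1) now yield

$$
4(\xi+\sqrt p\,\zeta,h)\le\frac{p\delta}2|h|_1+4(\sqrt2+3\sqrt3)\sqrt{p/K}\;\mathcal N(h)+\Delta|h|_2.
$$

The right side is at most $G(h)+\Delta|h|_2$. ∎

**Proposition C.4 (Recovery criterion).** Let $x,z,Y,\Theta$ be deterministic, with $|x|_2+|z|_2=O(1)$ and $\Theta$ as in Proposition C.3. Suppose that

$$
Y^{\mathsf T}Y+\Theta^2\preceq I,\qquad|\mathscr A^*Y|_\infty\le\sqrt s/240.
$$

Then, simultaneously for all corruption values and all minimizers of (5),

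$$
|\hat x-x|_1\le\frac{240}{\sqrt s}\big(\|\mathscr Az\|_*-\langle Y,\mathscr Az\rangle\big)+\frac9\delta|x-z|_1+o_P(1).
$$

*Proof.* Let $\mathbb U$ be spanned by the columns of $Y$ and $\mathscr Az$, and put $h=\hat x-z$. The triangle inequality on $\Lambda$ and on $\Gamma$ gives

$$
|1_\Omega(y-z-h)|_1-|1_\Omega(y-z)|_1\ge(\chi,|h|)-2|1_\Lambda(x-z)|_1.
$$

By Chebyshev's inequality, $|1_\Lambda(x-z)|_1\le p|x-z|_1+o_P(1)$. Optimality of $\hat x$ and Proposition C.3 therefore imply

$$
\|\mathscr A(z+h)\|_*-\|\mathscr Az\|_*+\frac{\sqrt s}{120}|h|_1-\frac12\mathcal N(h)
\le\frac{\sqrt s}{30\delta}|x-z|_1+o_P(1)(1+|h|_2).
$$

Since $\mathcal N(h)\le\|\mathscr Ah\|_*$, the left side is at least $\frac12\|\mathscr Ah\|_*-2\|\mathscr Az\|_*$. By (3), $|h|_2=O(1)$ with probability tending to one, so the last term is $o_P(1)$.

By Lemma A.1, the left side is also at least

$$
\langle Y,\mathscr Az\rangle-\|\mathscr Az\|_*+\frac{\sqrt s}{240}|h|_1.
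$$

Rearrange and use $|\hat x-x|_1\le|h|_1+|x-z|_1$. ∎

### C.3. Arbitrary Tensors

*Proof of Theorem 4.3.* Take $Y=0$ and $\Theta=I$, which is admissible for every positive parameter. Take $z$ from Lemma B.2 at rank $s$. For $M<1/2$,

$$
\sum_{j\le s}\sigma_j\le\sum_{\ell\ge0}\sqrt{2^{-\ell}s}\;2^{(\ell+1)M}\tau_x^{[M]}(s)\le C\sqrt s\,\tau_x^{[M]}(s).
$$

Proposition C.4 gives the upper bound.

For the negative statement, let $\gamma=0$ and $s=pK\ge2$. Let $x=1_B$, where $B$ is a central box with side lengths $(s^{-1/d}+o(1))m_a$. Replacing every column of $\mathscr Ax$ by $x/\sqrt{NK}$ changes the matrix by $o(1)$ in Frobenius norm. Hence

$$
\tau_x^{[M]}(s)\le s^{-M-1/2}+o(1).
$$

Since $\mathcal D=K$ on $B$, comparison with the zero tensor in (5) gives

$$
|1_B\hat x|_2\le\|\mathscr A\hat x\|_*\le\frac1{60\sqrt s}+o_P(1).
$$

By Cauchy–Schwarz, $|1_B\hat x|_1\le1/(60s)+o_P(1)$. Thus $|\hat x-x|_1\ge59/(60s)-o_P(1)$. For $M>1/2$ and large $s$, this contradicts the asserted bound. ∎

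### C.4. Gaussian Fields

*Proof of Theorem 4.4.* Put $\rho=c\delta^2p$ and $r=\rho K=cs$, where

$$
c\le\kappa^2/3072,\qquad 2^{d+2}\kappa^{-1}\sqrt c\le1/240.
$$

Fix $\eta>0$. We construct $z$, $Y$ and $\Theta$ for Proposition C.4.

*The approximant.* Realize the field as the convolution of Gaussian white noise $\zeta$ on $\mathbb Z^d$ with the Fourier coefficients of $\sqrt f$. Choose a nonnegative, even, nonconstant trigonometric polynomial $g$ with $\|g-\sqrt f\|_{L^2}\le\eta$. Choose $L'\ge1$ with $4^{-L'M}\|g\|_{L^2}\le\eta$.

For $0\le\ell<L'$, let $S_\ell$ be the superlevel set of $g$ with measure $2^{-\ell-1}\rho$, and let $S_{L'}=\varnothing$. The level sets of $g$ are null. Hence these sets exist and have null boundaries, and the grid averages below converge to integrals. For $\ell<L'$,

$$
\|g1_{S_\ell^c}\|_{L^2}\le\tau_f(2^{-\ell-1}\rho)+\eta. \tag{C.1}
$$

Restrict $\zeta$ to $\mathbb I$ and set $z=(g1_{S_0})(D)\zeta$. Periodic and ordinary convolution with the coefficients of $g$ agree outside $o(N)$ entries. The ergodic theorem therefore gives $|x-g(D)\zeta|_2\le\eta+o_P(1)$. Also $|g(D)\zeta-z|_2\to\|g1_{S_0^c}\|_{L^2}$ in probability. Thus

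$$
|x-z|_2\le\tau_f(\rho/2)+2\eta+o_P(1), \tag{C.2}
$$

and $|x|_2+|z|_2=O(1)$ with probability tending to one.

*The certificate.* Define $\theta=1$ off $S_0$, and $\theta=2^{-(\ell+1)M}$ on $S_\ell\setminus S_{\ell+1}$. Apply Lemma C.1 with $\nu=1$ to

$$
v=(1-\theta^2)(D)\zeta
$$

and the filters $1_{S_\ell}(D)$, $0\le\ell\le L'$. Their squared row norms are at most $2^{-\ell}\rho$ for large side lengths.

The resulting tensor $b$ is centered, stationary under periodic shifts, and $L'$-Lipschitz in $\zeta$. Put $Y=\sqrt K\,\mathscr Ab$. The weighted Gram identity gives

$$
|\mathscr A^*Y|_\infty\le2^d\sqrt K\cdot4\kappa^{-1}\sqrt\rho\le\sqrt s/240.
$$

The term $\ell=0$ in the decomposition vanishes, because the frequencies of $v$ lie in $S_0$. At a frequency in $S_j\setminus S_{j+1}$, only terms with $\ell\ge j+1$ contribute to $v-b$. There

$$
\sum_{\ell\ge j+1}\kappa^\ell\le2\kappa^{j+1}\le\theta^2/2.
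$$

Off $S_0$, the corresponding sum is at most $2\kappa\le1/2$. Writing a tilde for the unitary Fourier transform, we obtain

$$
\big(\mathbb E|\tilde b(\omega)-\tilde v(\omega)|^2\big)^{1/2}\le\tfrac12\theta(\omega)^2. \tag{C.3}
$$

In particular, $\mathbb E|\tilde b|^2\le(1-\theta^2/2)^2\le1-\frac34\theta^2$.

By the Gaussian Poincaré inequality, $(b,z)$ and the entries of the Gram matrices of $\mathscr Cb$ and $\mathscr Cz$ have variance $O(1/N)$. Computing their means in the Fourier basis, and using (4) and (C.3), gives

$$
\begin{aligned}
Y^{\mathsf T}Y&\preceq I-\tfrac34T_{\mathbb K}(\theta^2)+o_P(1)I,\\
\langle Y,\mathscr Az\rangle&\ge\sqrt K\int_{S_0}g\,(1-\tfrac32\theta^2)-o_P(1),\\
\|\mathscr Az\|_*&=K^{-1/2}\operatorname{Tr}\,T_{\mathbb K}(g^21_{S_0})^{1/2}+o_P(1).
\end{aligned} \tag{C.4}
$$

*The weight.* Define $\Theta\succeq0$ by $\Theta^2=\frac12T_{\mathbb K}(\theta^2)$. Since $T_{\mathbb K}(\theta^2)\succeq4^{-L'M}I$, the first line of (C.4) gives $Y^{\mathsf T}Y+\Theta^2\preceq I$ with probability tending to one.

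Eigenvalues of $\Theta$ below $2^{-\ell M-1}$ correspond to eigenvalues of $T_{\mathbb K}(\theta^2)$ below $\frac124^{-\ell M}$. There are none for $\ell\ge L'$. For $\ell<L'$,

$$
\{\theta^2\le\tfrac124^{-\ell M}\}\subset S_\ell,\qquad |S_\ell|=2^{-\ell-1}\rho.
$$

By Szegő's theorem, their number is at most $2^{-\ell}\rho K$ once all kernel sides are large. Thus $\Theta$ is $r$-admissible.

*The duality gap.* For large kernels, Szegő's theorem also gives

$$
K^{-1}\operatorname{Tr}\,T_{\mathbb K}(g^21_{S_0})^{1/2}\le\int_{S_0}g+\eta\sqrt\rho.
$$

Apply Cauchy–Schwarz on each $S_\ell\setminus S_{\ell+1}$. Use (C.1) for $\ell<L'-1$, and the choice of $L'$ for the last set. This gives

$$
\begin{aligned}
\int_{S_0}g\theta^2
&\le\sqrt\rho\sum_{\ell<L'-1}4^{-(\ell+1)M}2^{-(\ell+1)/2}\big(\tau_f(2^{-\ell-2}\rho)+\eta\big)+\eta\sqrt\rho\\
&\le C\sqrt\rho\,\big(\tau_f^{[M]}(\rho)+\eta\big).
\end{aligned}
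$$

The last two lines of (C.4) now yield

$$
\|\mathscr Az\|_*-\langle Y,\mathscr Az\rangle\le C\sqrt r\,\big(\tau_f^{[M]}(\rho)+\eta\big)+o_P(1).
$$

The sampling and corruption sets are independent of $\zeta$, so Proposition C.4 applies conditionally on $\zeta$. With (C.2) and (6), it gives

$$
|\hat x-x|_1\le\frac C\delta\big(\tau_f^{[M]}(\delta^2p)+\eta\big)+o_P(1).
$$

Choose $\eta$ so that $C\eta/\delta\le\varepsilon/2$. ∎

## Appendix D. Proof of the Lower Bound

*Proof of Theorem 4.5.* Extend the Bernoulli sample to a set $\Omega_\infty\subset\mathbb Z^d$. Let $V_u(\Omega_\infty)$ be the conditional variance of $x_u$ given the values on this set, and put $\bar V(p)=\mathbb EV_0$. Let $V_u'\ge V_u$ be the conditional variance given only the values on $\Omega=\Omega_\infty\cap\mathbb I$.

The conditional variance given the samples within distance $R$ of $u$ decreases to $V_u$ as $R\to\infty$. It dominates $V'_u$ whenever $u$ is farther than $R$ from the boundary. Stationarity therefore gives

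$$
\frac1N\sum_{u\in\mathbb I}\mathbb EV_u'\longrightarrow\bar V(p).
$$

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of the covariance matrix $T_{\mathbb I}(f)$. Given $\Omega$, the conditional mean of $x$ is a linear image of $x$ of rank at most $|\Omega|$. By the Eckart–Young theorem, for every $t\ge0$,

$$
\sum_uV'_u\ge\sum_{j>|\Omega|}\mu_j\ge\sum_j\min\{\mu_j,t\}-t|\Omega|.
$$

Szegő's theorem gives

$$
\bar V(p)\ge\sup_{t\ge0}\Big[\int\min\{f,t\}-tp\Big]=\tau_f(p)^2.
$$

For $p<1$, the supremum is attained at an upper $p$-quantile of $f$; for $p=1$, both sides of the equality vanish. Since $\mathbb E(x'_u-x_u)^2\ge\mathbb EV_u=\bar V(p)$, the mean-square bound follows.

Now let $\Omega'_\infty$ be an independent copy of $\Omega_\infty$. Conditional variances decrease as the sample grows, so

$$
\big(\mathbb E\sqrt{V_0}\big)^2
=\mathbb E\sqrt{V_0(\Omega_\infty)V_0(\Omega'_\infty)}
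\ge\mathbb EV_0(\Omega_\infty\cup\Omega'_\infty)
=\bar V(2p-p^2)\ge\tau_f(2p)^2.
$$

Given the observations, $x_u$ is Gaussian with variance $V'_u$. The conditional mean of $|x'-x|_1$ is therefore at least

$$
\sqrt{\frac2\pi}\;\frac1N\sum_u\sqrt{V_u}=\sqrt{\frac2\pi}\;\mathbb E\sqrt{V_0}+o_P(1),
$$

where the equality follows from the ergodic theorem.

Finally, $|\cdot|_1$ is $N^{-1/2}$-Lipschitz, and the conditional covariance of $x$ is at most $T_{\mathbb I}(f)$. The Gaussian Poincaré inequality bounds the conditional variance of $|x'-x|_1$ by $\mu_1/N$. For every $t>0$,

$$
\frac{\mu_1}N\le\frac tN+\int(f-t)_+,
$$

so $\mu_1/N\to0$. Chebyshev's inequality completes the proof. ∎
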